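# Learning Time-Varying Gaussian Dynamic Bayesian Networks with Arbitrarily Changing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying dynamic Bayesian networks (TV-DBNs) describe directed networks that rewire while they are observed. Existing guarantees for learning them require edge weights that change smoothly or rarely. We remove this requirement for linear Gaussian TV-DBNs in which each node has an unknown, time-constant noise variance. We assume a noise covariance bounded below, and bounded variances, weights and empirical mean squares. Suppose that, within a window, each of $p$ nodes has at most $s$ parents. Up to $k$ of its weights may change arbitrarily at every step, and the others are nearly constant; $k=s$ is allowed. From one series of length $T$, our algorithm finds with high probability every edge of magnitude at least $a$ on half of the window, and no edge that is absent throughout it. It uses windows of length $(2s/a)^{O(k)}\log(pT)$ and time nearly quadratic in $p$. For $a\le 1/(4\sqrt k)$ and large $p$, every method needs a window of order at least $(e^{\Omega(k)}+a^{-4})\log p$, even for stable networks. An exhaustive estimator attains exponential dependence on $k$ and, up to logarithmic factors, the power $a^{-4}$. If the noise variances also vary freely, the task is impossible.

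## 1 Introduction

A regulatory or neural connection can persist while its strength fluctuates much faster than measurements are taken. A transcription factor, for instance, may activate or repress a target depending on cofactors that nobody records. The question of interest is usually which connections exist during a period. Their momentary strengths are nuisance parameters, and there can be more of them than observations.

Song, Kolar and Xing [1] introduced TV-DBNs to recover such changing structure from one time series, and they distinguished this goal from estimating edge values. Their kernel reweighted lasso nevertheless reaches the structure through the values. Its guarantee assumes twice differentiable weights and nearly uncorrelated nodes. Later theory keeps a condition on the path of the weights. Ding, Qiu and Chen [2] recover supports under smoothness and stability. Bodelet et al. [3] obtain estimation and inference for Lipschitz weights. Change point methods [4] require piecewise constant weights. These results leave open whether the structure can be learned when the values cannot.

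We show that it can, in the linear Gaussian model of [1], whose noise variance is constant in time. Our procedure reweights observations by the state of the system instead of by their time. Under sparsity and boundedness conditions, it has the following properties. (*i*) It recovers the structure from windows of logarithmic length, even if every weight changes in size and sign at every step. (*ii*) It needs no incoherence or mixing condition and runs in time nearly quadratic in the number of nodes. (*iii*) Its window is polynomial in the in-degree and the inverse edge strength when the number $k$ of rapidly varying weights per node is bounded. We also prove that a cost exponential in $k$ is unavoidable for edge strengths at most $1/(4\sqrt k)$.

The closest work on arbitrary coefficients is by Ramesh, Murthy and Tyagi [5], who recover a common support at a cost polynomial in the sparsity. Their designs are i.i.d. Gaussian, with logarithmically many measurements per coefficient vector. Here each vector is measured once, and the design is generated by other unknown weights, which may move together with it. This confounding causes the exponential cost. Our setting also differs from random coefficient models [6, 7], which specify how the weights are generated.

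We borrow several ideas: greedy bandwidth selection from the rodeo [8], noise removal by an imaginary perturbation from Stefanski [9], Frank–Wolfe steps [10], and Granger's comparison of innovation variances [11]. Fresh noise replaces mixing, as in [12]. The form of our guarantee parallels Bresler's result for static Ising models [13].

## 2 Preliminary

We observe one trajectory in $\mathbb R^p$, $p\ge2$, from a fixed initial state $X^0$:
$$X^t=A^tX^{t-1}+\epsilon^t,\qquad \epsilon^t\sim\mathcal N(0,\Omega^t),\qquad t=1,\dots,T. \tag{1}$$
The noise vectors are independent. An edge $j\to i$ is present at time $t$ if $A^t_{ij}\ne0$. The model of [1] has deterministic $A^t$ and $\Omega^t=\sigma^2\mathbf I$.

The estimator of [1] minimizes a time-weighted sum of $(X_i^t-\beta\cdot X^{t-1})^2$ plus an $\ell_1$ penalty. To see why it needs a condition on the values, fix a graph and give its edges independent random signs at each step. Then $\mathbb E[X_i^tX_j^{t-1}]=0$ for all $i,j,t$. The expected objective is minimized by the empty graph for every bandwidth, although the structure never changes.

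Below, $|\cdot|$ is the Euclidean norm, and $c,C$ denote positive universal constants.

## 3 A New Formalism: Structure without Values

A *window* is a set $I\subseteq\{2,\dots,T\}$ of $n$ consecutive times. Define the parents and the strong parents of node $i$ by
$$S_i(I)=\{j: A^t_{ij}\neq0\text{ for some }t\in I\},$$
$$S_i^a(I)=\{j:|A^t_{ij}|\ge a\text{ for at least }n/2\text{ times }t\in I\}.$$
We seek an estimate satisfying
$$S_i^a(I)\subseteq\hat S_i(I)\subseteq S_i(I). \tag{2}$$

If the graph is fixed on $I$ and its weights have magnitude at least $a$, this is exact recovery. In general, weights may cross zero and the graph may rewire inside the window.

Sliding the window gives a time-varying network. Take $n$ odd and center $I$ at $t$. Under (2), an edge is reported at $t$ if it has magnitude at least $a$ on $n$ consecutive steps that include $t$. It is not reported if it is absent at all times within $n/2$ of $t$.

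No comparable statement holds for values. Flipping the sign of one weight at one time changes the law of the data by a bounded Kullback–Leibler divergence when weights and variances are bounded.

## 4 Estimating the Structure

When all parents of a node happen to be near zero, its next value is nearly pure noise, whatever the weights are. Such moments act as naturally occurring knockout experiments. We look for them with a kernel on the state. Parents with steady weights can be regressed out instead, which is much cheaper.

Fix integers $1\le k\le s\le p$, a strength $a\in(0,1]$ and a scale bound $V\ge1$. Set
$$m=\lceil1800kV\rceil,\quad W=4s^2V,\quad \zeta=\frac{a^2}{100W},\quad \eta=\zeta^{8m},\quad\gamma=\eta^5,\quad\omega=50W\zeta^6 .$$
With $g\sim\mathcal N(0,1)$ and $0\le u\le V$, define
$$f(z)=\Big(\frac{z^2}{8mW}\Big)^me^{-z^2/(4W)},\qquad \psi_u(y)=\mathbb E f(y+\mathrm i\sqrt u\,g).$$
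The real function $\psi_u$ is an explicit polynomial times a Gaussian. It is an unbiased estimate of $f(z)$ when $y$ equals $z$ plus Gaussian noise of variance $u$.

For precisions $\lambda\in[1,\infty)^p$ and coefficients $\beta\in\mathbb R^p$, our criterion for node $i$ is
$$\hat G_u(\lambda,\beta)=\frac1n\sum_{t\in I}w_\lambda(X^{t-1})\,\psi_u(X_i^t-\beta\cdot X^{t-1}),\qquad w_\lambda(x)=e^{-\frac12\sum_j(\lambda_j-1)x_j^2}. \tag{3}$$
Raising any $\lambda_j$ discards observations, which lowers the criterion even if $j$ is not a parent. The high power $2m$ makes the gain from controlling true parents exceed this spurious gain.

## 5 Optimization

The criterion is not convex. We show, however, that at the right noise level a local search with access to all parents cannot stall before the criterion is tiny. Let $\mathcal U=\{0,\gamma^2,2\gamma^2,\dots\}\cap[0,V]$.

---

**Algorithm 1**: Estimating the parents of node $i$ on window $I$

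**Subroutine** Search$(Z,u)$, for $Z\subseteq[p]$. Start at $\lambda=(1,\dots,1)$, $\beta=0$, and repeat:

1. If $\hat G_u(\lambda,\beta)\le\eta$, *succeed* and return $\{j:\lambda_j\ne1\text{ or }\beta_j\ne0\}$.
2. For each $j\in Z$, propose multiplying $\lambda_j$ by $1+\gamma$.
3. Compute $d_j=[\hat G_u(\lambda,\beta+\gamma e_j)-\hat G_u(\lambda,\beta)]/\gamma$ for $j\in Z$. Put $\hat\nu_j=-\sqrt V\operatorname{sign}(d_j)$ at the $\min(s,|Z|)$ largest $|d_j|$, and $\hat\nu_j=0$ elsewhere. Propose replacing $\beta$ by $(1-\gamma)\beta+\gamma\hat\nu$.
4. Move to the best proposal if its criterion is at most $(1-30V\gamma)\hat G_u(\lambda,\beta)$. Otherwise *fail*.

**Main procedure.** Find the smallest $u_0\in\mathcal U$ for which Search$([p],u_0)$ succeeds, and let $R$ be the returned set. If there is none, output $\emptyset$. Otherwise output those $j\in R$ for which Search$([p]\setminus\{j\},u)$ fails for every $u\in\mathcal U$ with $u\le u_0+\omega$.

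---

Thus $j$ is declared a parent when withholding it raises the apparent innovation variance of node $i$.

## 6 Statistical Properties

We state the results here and prove them in the appendix.

**Theorem 1** *Consider the following conditions.*

1. *Each $A^t$ is deterministic, or a function of $X^0,\dots,X^{t-2}$. The noise satisfies $\Omega^t\succeq\mathbf I$ and $\Omega^t_{ii}=\sigma_i^2\le V$ for all $i,t$, where the $\sigma_i$ are unknown.*
2. *$|S_i(I)|\le s$, and $|A^t_{i\cdot}|^2\le V$ for $t\in I$.*
3. *All but at most $k$ of the sequences $(A^t_{ij})_{t\in I}$, $j\in[p]$, have range of length at most $\eta^2$. This is automatic when $k=s$.*
4. *$\frac1n\sum_{t\in I}(X^{t-1}_j)^2\le V$ for every $j$.*

*Assume condition 1, let $\delta\in(0,1)$, and let*
$$n\ge(2sV/a)^{CkV}\log(pT/\delta).$$
*With probability at least $1-\delta$, Algorithm 1 satisfies (2) simultaneously for all nodes $i$ and windows $I$ that meet conditions 2–4. It uses $O(n^2p)$ arithmetic operations and evaluations of $\exp$ and $\psi_u$ per node and window.*

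Condition 4 can be checked from the data. Out-degrees are unrestricted, and the noise correlations may change with time. Exhaustive search shortens the window further.

**Theorem 2** *The recovery guarantee of Theorem 1 holds for an exhaustive estimator when*
$$n\ge s\,e^{CkV}a^{-4}\Big(1+\frac{\log(1/a)}k\Big)^{k}\log\frac{pT}{a\delta}.$$
*Here the tolerance $\eta^2$ in condition 3 may be enlarged to $ae^{-8kV}/s$.*

In both theorems, $T$ may be omitted from the logarithm if only one window is considered.

For the converse, fix $T$ and a window $I$. Let $\mathcal C_k$ be the class of models with $X^0=0$, $\Omega^t=\mathbf I$, deterministic $A^t$ of spectral norm at most $1/2$, and $|S_i(I)|\le k$ for all $i$.

**Theorem 3** *Let $a\le1/(4\sqrt k)$ and $p\ge\max(C,k^4)$. If*
$$n\le c\,(e^{ck}+a^{-4})\log p,$$
*then for every estimator based on the whole trajectory there is a model in $\mathcal C_k$ under which (2) fails at some node with probability at least $1/2$.*

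Let $n^*$ be the shortest window on which (2) can be achieved at all nodes with probability $2/3$ throughout $\mathcal C_s$. For $a\le1/(4\sqrt s)$ and $p\ge\max(C,s^4)$, Theorems 2 and 3 and the first example below give
$$c\,(e^{cs}+a^{-4})\ \le\ \frac{n^*}{\log p}\ \le\ e^{Cs}a^{-4}\min\{a^{-2},\ \log^{s+1}(1/a)\}.$$

## 7 Examples

**Stable networks.** Let $X^0=0$ and $\Omega^t=\sigma^2\mathbf I$ with $\sigma\ge1$. Suppose the $A^t$ are deterministic, and either all have spectral norm at most $\rho<1$ or all have absolute row sums at most $\rho$. Then $X^t_j$ is a sum over lags $l$ of centered Gaussian terms with standard deviation at most $\sigma\rho^l$. For fixed $l$, these terms are independent across $t$.

By the triangle inequality, the covariance of $(X_j^{t-1})_{t\in I}$ has norm at most $\sigma^2/(1-\rho)^2$. Since $\mathbb P(\chi_n^2>2n)\le e^{-n/7}$, condition 4 holds on $I$ with $V=2\sigma^2/(1-\rho)^2$, except with probability $pe^{-n/7}$.

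**Smooth networks.** If the weights are Lipschitz functions of $t/T$, they move by $O(n/T)$ within a window. Condition 3 then holds with $k=1$ once $n/T$ is small enough. For bounded $V$ the window is polynomial in $s/a$, although of much higher degree than for methods designed for this case.

**Varying noise.** The constant variance in condition 1 cannot be dropped. Take two nodes and i.i.d. uniform angles $\theta_t$. Let node 1 be pure noise, with $X_1^{t-1}$ of variance $v_t=2+\cos\theta_t$. Compare two models:

- There is no edge, and $X_2^t$ has noise variance $v_t$.
- The weight is $A^t_{21}=\sin\theta_t/v_t$, and $X_2^t$ has noise variance $3/v_t$.

The projection of $(X_1^{t-1},X_2^t)$ on the direction $(\cos\phi,\sin\phi)$ has conditional variance $2+\cos\theta_t$ in the first model and $2+\cos(\theta_t-2\phi)$ in the second. These have the same distribution, so the two trajectories have the same law. Yet $|A^t_{21}|\ge1/6$ with probability at least $2/3$ in the second model. With noise variances free in $[1,3]$ and $a=1/6$, the worst-case probability of achieving (2) is therefore at most $1/2+o(1)$ as $n\to\infty$.

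## 8 Conclusion

In a sparse, bounded Gaussian TV-DBN with constant noise variances, the structure can be learned at logarithmic temporal resolution without any regularity of the weights. The unavoidable cost is exponential in the number of rapidly varying weights per node. Our constants are far too large for practical use, and we report no experiments. It remains open whether the window of Theorem 2 can be attained in nearly quadratic time.

## Appendix A: Conditioning Two Steps Back

Write $\epsilon^t=g^t+\xi^t$, with independent $g^t\sim\mathcal N(0,\mathbf I)$ and $\xi^t\sim\mathcal N(0,\Omega^t-\mathbf I)$. Let $\mathcal H_t$ be generated by $\xi^{t-1}$ and all $g^l,\xi^l$ with $l\le t-2$. Both $A^t$ and $\mu^t=A^{t-1}X^{t-2}+\xi^{t-1}$ are $\mathcal H_t$-measurable.

Fix $i$ and $I$, and abbreviate $x=X^{t-1}$, $y=X_i^t$, $\sigma=\sigma_i$ and $S=S_i(I)$. Given $\mathcal H_t$,
$$x\sim\mathcal N(\mu^t,\mathbf I),\qquad y\mid x\sim\mathcal N(A^t_{i\cdot}x,\sigma^2).$$
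Let $\mathbb E_t$ denote this Gaussian integral with all other quantities frozen. Write $\operatorname{av}$ for the average over $t\in I$.

For a fixed function $F$ with $|F|\le1$, the variables $F(x,y)-\mathbb E_tF$ are martingale differences along even times and along odd times. Azuma's inequality gives
$$\mathbb P\big(|\operatorname{av}(F-\mathbb E_tF)|>r\big)\le4e^{-nr^2/32}. \tag{4}$$

Except with probability $pTe^{-n/7}\le\delta/2$, we have $\operatorname{av}(g_j^{t-1})^2\le2$ for all nodes and windows. Condition 4 then implies
$$\operatorname{av}(\mu^t_j)^2\le(\sqrt V+\sqrt2)^2\le6V\quad\text{for all }j. \tag{5}$$
The average over any $J\subseteq I$ with $|J|\ge n/2$ is at most $12V$. We work on this event in Appendices B and C. Apart from (4), those arguments are pathwise.

## Appendix B: Proof of Theorem 1

### B.1 The loss and the search space

The inequality $(r/m)^m\le e^{r-m}$ gives
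$$|f(y+\mathrm ib)|\le e^{-m}e^{(3b^2-y^2)/(8W)}.$$
Hence $|\psi_u|\le1$. On the real line, this bound and Cauchy's estimates give $|f|,|f'|,|f''|\le1$ and $|zf(z)|\le\sqrt W$.

Write $f(z)=\int\hat f(\xi)e^{\mathrm i\xi z}d\xi$, where $\hat f$ is a polynomial times $e^{-W\xi^2}$. For $v>-2W$ put $F(M,v)=\int\hat f(\xi)e^{\mathrm i\xi M-v\xi^2/2}d\xi$. By Fubini's theorem,
$$\mathbb E\psi_u(M+\sqrt r\,g)=F(M,r-u)\qquad(r\ge0).$$
With $\rho=(1+v/2W)^{-1}$,
$$F(M,v)=\rho^{1/2}e^{-\rho M^2/(4W)}(8mW)^{-m}\,\mathbb E(\rho M+\sqrt{\rho v}\,g)^{2m}.$$
This follows by completing the square for $v\ge0$, and by analytic continuation for $v<0$.

For $v\ge0$, the last expectation is at least $(2m-1)!!\,(\rho v)^m\ge(m\rho v/e)^m$. For $v<0$, it is $|\rho v|^m$ times a value of the monic Hermite polynomial $\mathrm{He}_{2m}$. The zeros of this polynomial come in pairs $\pm x_l$ with $x_l^2\le8m$, so $\mathrm{He}_{2m}\ge-(8m)^m$. Therefore
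$$F(M,v)\ge\begin{cases}2^{-1/2}e^{-M^2/(4W)}(v/44W)^m,&0\le v\le2W,\\ -2(2\omega/W)^m,&-\omega\le v<0.\end{cases} \tag{6}$$

Since $\hat G_u\le1$, a search makes at most $N=\lceil\log(1/\eta)/(30V\gamma)\rceil$ moves. Every visited state satisfies
$$\sum_j\log\lambda_j\le N\gamma\le\frac{\log(1/\eta)}{26V},\qquad\|\beta\|_\infty\le\sqrt V,\qquad\|\beta\|_1\le s\sqrt V. \tag{7}$$

All queried points lie in a deterministic set of size at most $(5p)^{s(N+1)}$. Let $G_u$ be (3) with each summand replaced by its $\mathbb E_t$. By (4), a union bound and the choice of $n$, with probability at least $1-\delta/2$,
$$|\hat G_u-G_u|\le\gamma^2 \tag{8}$$
on this set, for all $u\in\mathcal U$, all nodes and all windows. Assume (8) from now on.

At a visited state, put $b^t=A^t_{i\cdot}-\beta$ and $c_j=\sqrt V\,1\{j\in S\}+|\beta_j|$. Then $|b_j^t|\le c_j$ and $\sum_jc_j\le\sqrt W$.

Weighting by $w_\lambda$ turns the law of $x$ into $\bigotimes_j\mathcal N(\mu^t_j/\lambda_j,1/\lambda_j)$, with total mass
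$$q_t=\prod_j\lambda_j^{-1/2}e^{-(1-1/\lambda_j)(\mu_j^t)^2/2}\ge\exp\Big(-\tfrac12\sum_j(1+(\mu^t_j)^2)\log\lambda_j\Big).$$
Under this law, $z=b^t\cdot x$ has mean $M_t=\sum_jb^t_j\mu^t_j/\lambda_j$ and variance $v_t=\sum_j(b^t_j)^2/\lambda_j\le W$. Thus
$$G_u=\operatorname{av}\,q_tF(M_t,v_t+\sigma^2-u). \tag{9}$$

### B.2 A successful search uses every strong parent

**Lemma 1** *If a search succeeds at $u\le\sigma^2+\omega$, then $u>\sigma^2-\omega$ and the returned set contains $S_i^a(I)$.*

*Proof.* At success, $G_u\le2\eta$. Suppose $v_t+\sigma^2-u\ge v_0>0$ on a set $J$ of at least $n/2$ times. By (5) and (7), the average of $-\log q_t$ over $J$ is at most $\frac14\log(1/\eta)$. Since $M_t^2\le\sqrt W\sum_jc_j(\mu^t_j)^2$, the average of $M_t^2/(4W)$ over $J$ is at most $3V$. By (6) and Jensen's inequality, $J$ contributes to (9) at least
$$2^{-3/2}e^{-3V}\eta^{1/4}(v_0/44W)^m\ge8\zeta^{2m}(v_0/50W)^m.$$

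If $u\le\sigma^2-\omega$, take $J=I$ and $v_0=\omega$. Then $G_u\ge8\eta$, a contradiction.

If a strong parent $j$ has $\lambda_j=1$ and $\beta_j=0$, then $v_t\ge a^2$ on at least half of $I$. Take $v_0=a^2/2=50W\zeta$, and use (6) at the remaining times. This gives
$$G_u\ge8\zeta^{3m}-2(100\zeta^6)^m\ge6\zeta^{3m}>2\eta,$$
again a contradiction. ∎

### B.3 The search does not stall

**Lemma 2** *Let $u^*$ be the largest point of $\mathcal U$ not exceeding $\sigma^2$. If $Z\supseteq S$, then Search$(Z,u^*)$ succeeds.*

*Proof.* Write $\langle H\rangle=\operatorname{av}\mathbb E_t[w_\lambda H]$ and $G=G_{\sigma^2}=\langle f(z)\rangle$. By (8) and $|f''|\le1$, we have $|\hat G_{u^*}-G|\le2\gamma^2$ at every query.

Consider a state with $\hat G_{u^*}>\eta$, so that $G\ge\eta/2$. It suffices to find a proposal that lowers $G$ by at least $60V\gamma G$. Such a proposal passes step 4, because $4\gamma^2\le30V\gamma\eta$.

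*Bandwidth moves.* Let $\bar x_j$ be $x_j$ clipped at $\pm(\gamma\lambda_j)^{-1/2}$, and let $D_j=\langle\lambda_j\bar x_j^2f(z)\rangle$. Since $1-e^{-r/2}\ge\min(r,1)/3$, the move on $\lambda_j$ lowers $G$ by at least $\gamma D_j/3$. We may therefore assume
$$D_j\le180VG\quad\text{for all }j\in Z. \tag{10}$$

By (5), $\langle x_j^2\rangle\le7V$. Also $|x_j-\bar x_j|\le\sqrt{\gamma\lambda_j}\,x_j^2$ and $\lambda_j\le1/\eta$. Hence
$$\langle|x_j-\bar x_j|\rangle\le r_0:=7V\eta^2,\qquad r_0\sqrt W\le G/2.$$

Put $Q=\langle z^2f\rangle/W$. Use $|z|\le\sum_{j\in Z}c_j|x_j|$ on one factor $z$, clip each $x_j$, and apply Cauchy–Schwarz with (10). This gives $Q\le\sqrt{180VGQ}+r_0$. Thus $Q\le180VG+2r_0\le mG/5$, and
$$\langle zf'(z)\rangle=2mG-Q/2\ge1.9\,mG. \tag{11}$$

*The rapidly varying weights.* Let $U\subseteq S$, $|U|\le k$, be the exceptional set in condition 3. We bound its share of (11).

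For a polynomial $P$ of degree $m$ and a Gaussian variable of variance $v$, the Hermite expansion gives $v\,\mathbb EP'^2\le m\,\mathbb EP^2$. Apply this to $P(z)=z^m$ after absorbing $e^{-z^2/(4W)}$ into the law of $z$. The resulting variance is at least $v_t/2$, so $\langle4m^2v_tf/z^2\rangle\le8mG$. Since $f'^2/f\le(4m^2/z^2+z^2/(4W^2))f$,
$$\langle v_tf'^2/f\rangle\le8mG+Q/4\le8.05\,mG.$$

Now $|b^t_U\cdot\bar x_U|^2\le v_t\sum_{j\in U}\lambda_j\bar x_j^2$, and $\sum_{j\in U}D_j\le mG/10$ by (10). Cauchy–Schwarz yields
$$\langle(b^t_U\cdot x_U)f'(z)\rangle\le0.9\,mG+r_0\sqrt W. \tag{12}$$

*The regression move.* Fix $t_0\in I$. Let $\nu$ equal $\beta$ on $U$ and $A^{t_0}_{i\cdot}$ elsewhere. It is supported in $S$, with entries bounded by $\sqrt V$, and
$$z=b^t_U\cdot x_U+(\nu-\beta)\cdot x+\sum_{j\in S\setminus U}(A^t_{ij}-A^{t_0}_{ij})x_j.$$
The last sum contributes at most $3s\sqrt V\eta^2\le G$ to (11). Subtracting it and (12) gives
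$$-\nabla_\beta G\cdot(\nu-\beta)=\langle((\nu-\beta)\cdot x)f'(z)\rangle\ge(m-2)G\ge90VG.$$

The second derivative of $G$ in a $\beta$-direction $h$ is at most $7V\|h\|_1^2$ in magnitude. Hence $|d_j-\partial_{\beta_j}G|\le8V\gamma$. Since $d\cdot\hat\nu\le d\cdot\nu$, the proposal of step 3 has value at most
$$G-90V\gamma G+8V\sqrt W\gamma^2+3.5\,VW\gamma^2\le(1-60V\gamma)G.$$
So the search never fails. It terminates, and therefore succeeds. ∎

### B.4 Completing the proof

The lemmas give $\sigma^2-\omega<u_0\le u^*$ and $R\supseteq S_i^a(I)$. In particular, $u^*\le u_0+\omega\le\sigma^2+\omega$. A strong parent is retained by Lemma 1, since a search that omits it cannot return it. A non-parent is removed by Lemma 2. This proves (2).

With residuals and weights cached, one round costs $O(np)$. There are at most $(sN+1)|\mathcal U|$ searches, each with at most $N+1$ rounds. The product of these two counts is at most $n$ when $C$ is large enough. ∎

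## Appendix C: Proof of Theorem 2

Put
$$\vartheta=ae^{-8kV}/s,\qquad \kappa=a^2e^{-6kV}/(40V),\qquad r_1=\kappa e^{-3kV}/40.$$
Choose $L^2=C(kV+\log(1/a))$ so that $\mathbb P(\chi^2_k>(L-1)^2)\le r_1/2$.

A *candidate* is a pair $(U,\beta)$ with $|U|\le k$, where $\beta\in(\vartheta\mathbb Z)^p$ is $s$-sparse and $|\beta|^2\le V$. With $H_\emptyset=1$, define
$$H_U(x)=(2\pi)^{-|U|/2}\int_{|\xi|\le L}e^{\mathrm i\xi\cdot x_U}d\xi,\qquad \hat\rho(U,\beta)=\frac{\operatorname{av}H_U(x)\cos\frac{y-\beta\cdot x}{2\sqrt V}}{\operatorname{av}H_U(x)}.$$
Output the intersection of the sets $U\cup\operatorname{supp}\beta$ over all candidates whose score $\hat\rho$ is within $\kappa/2$ of the maximum.

Let $b^t=(A^t_{i\cdot}-\beta)/(2\sqrt V)$, so $|b^t|\le1$. Let $q_t=e^{-|\mu^t_U|^2/2}$ and $\rho^*=e^{-\sigma^2/(8V)}\ge7/8$. Apply $\mathbb E_t$ to the summands and extend the $\xi$-integral to the whole space. Up to errors of at most $r_1/2$, the denominator and numerator summands become $q_t$ and
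$$\rho^*q_t\cos(b^t_{U^c}\cdot\mu^t_{U^c})\,e^{-|b^t_{U^c}|^2/2}.$$
Let $\rho(U,\beta)\le\rho^*$ be the corresponding ratio of averages. By (5) and Jensen's inequality, $\operatorname{av}q_t\ge e^{-3kV}$.

The volume formula for a ball gives $|H_U|\le(eL^2/k)^{k/2}$. There are at most $(p+1)^{k+s}(3\sqrt V/\vartheta)^s$ candidates. By (4) and the choice of $n$, all sampling errors in numerators and denominators are at most $r_1/2$, with probability at least $1-\delta/2$. Consequently $|\hat\rho-\rho|\le4r_1e^{3kV}=\kappa/10$.

If $U\cup\operatorname{supp}\beta$ misses a strong parent, then $|b^t_{U^c}|^2\ge a^2/(4V)$ on half of $I$. Jensen's inequality on those times gives
$$\rho^*-\rho\ge\tfrac78\big(1-e^{-a^2/(8V)}\big)\tfrac12e^{-6kV}\ge\kappa.$$

Now take $U\subseteq S$ to be the exceptional set, and $\beta$ to be $A^{t_0}_{i\cdot}$ rounded toward zero, for some $t_0\in I$. Then $b^t_{U^c}$ is supported in $S$, with entries at most $\vartheta/\sqrt V$ in magnitude. Using $1-e^{-v}\cos z\le v+z^2/2$ and (5),
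$$\rho^*-\rho\le3.5\,e^{3kV}s^2\vartheta^2\le\kappa/4.$$
This candidate is retained, and its set lies in $S$. Every candidate that misses a strong parent scores at least $0.55\kappa$ below it and is discarded. This proves (2). ∎

## Appendix D: Proof of Theorem 3

We put priors on deterministic weight sequences, so it suffices to bound the average probability of success.

### D.1 The term $a^{-4}$

Split the nodes into $\lfloor p/2\rfloor$ pairs. Choose one pair uniformly and give it an edge with i.i.d. weights $\pm a$ on $I$. Relative to the empty network, one step has $\chi^2$-divergence $\mathbb E\cosh(a^2g^2)-1\le2a^4$. The Kullback–Leibler divergence of the trajectory is thus at most $2na^4$. An estimate satisfying (2) identifies the pair, so Fano's inequality proves the claim for $n\le c_1a^{-4}\log p$.

This settles bounded $k$. From now on, $k$ is large and $n>c_1a^{-4}\log p\ge c_1k^2\log p$.

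### D.2 Towers

We will imitate an edge $X\to Y$ by modulating the variances of $X$ and $Y$ jointly, through other parents. Those parents are observed, which could expose the imitation. We hide this by modulating their own parents, and so on through many layers.

Set
$$q=k-1,\quad d=q/2,\quad w=1/100,\quad B=6000,\quad K=\lfloor k/(1800B^2)\rfloor.$$
A *tower* has layers $Z_0,\dots,Z_K\in\mathbb R^q$, with $Z_0\sim\mathcal N(0,\mathbf I)$ and
$$Z_h=\sqrt{\tau_h/q}\,\Gamma_hZ_{h-1}+\mathcal N(0,\mathbf I),\qquad\tau_h\in[0,w].$$
The $\Gamma_h$ are independent standard Gaussian matrices.

Write $r_h=|Z_h|^2/q$, and let $\varphi_v$ be the $\mathcal N(0,v\mathbf I)$ density in the relevant dimension. After integrating out $\Gamma_h$, the conditional density of $Z_h$ is $\varphi_{1+\tau_hr_{h-1}}$. We also allow a final scalar layer, formed in the same way from a Gaussian row vector.

For any initial segment of layers, let $p_\tau$ be their joint density. Let $E$ be the event that $r_h\in[1/2,2]$ for all its $q$-dimensional layers. Define the seminorm
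$$\|F\|_*=\inf_\nu\Big\{|\nu|+2^K\int_E\Big|F-\int p_\tau\,d\nu(\tau)\Big|\Big\},$$
where $\nu$ ranges over finite signed measures and $|\nu|$ is the total variation norm. Since $\|F\|_*\le2^K\int_E|F|$, the triangle inequality extends to series converging in $L^1(E)$. For two independent towers, the same definition gives $\|F\otimes F'\|_*\le\|F\|_*\|F'\|_*$, by taking product measures.

Let $\pi$ be the density of a sum of $2K$ independent uniforms on $[0,w/(2K)]$. For $1\le l\le K$, form $l$ groups of $\lfloor2K/l\rfloor$ summands and differentiate each group's density once. A log-concave density is bounded by the reciprocal of its standard deviation, so $\|\pi^{(l)}\|_1\le(14\sqrt{lK}/w)^l$. Leibniz's rule then gives
$$\|(\tau^i\pi)^{(l)}\|_1\le(2w)^i(15\sqrt{lK}/w)^l\qquad(i\ge0,\ 0\le l\le K), \tag{13}$$
with $0^0=1$.

Let $P_h$ be the density of $Z_0,\dots,Z_h$ when the $\tau$'s are i.i.d. from $\pi$, and put
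$$N_h=\sup_{j\in\mathbb Z}4^{-|j|}\|r_h^jP_h\|_*.$$
For the next layer, of either dimension, define
$$T_{j,l}=\int\pi(\tau)\,[v^j\partial_v^l\varphi_v]_{v=1+\tau r_h}\,d\tau .$$

**Lemma 3** *For $j\in\mathbb Z$ and $0\le l\le K$, we have $\|P_hT_{j,l}\|_*\le N_h\,1.1^{|j|}(B\sqrt{lK})^l$.*

*Proof.* On $E$, expand $v^j$ by the binomial series. Use $\partial_v=r_h^{-1}\partial_\tau$ and integrate by parts:
$$T_{j,l}=(-1)^l\sum_{i\ge0}\binom ji r_h^{i-l}\int(\tau^i\pi)^{(l)}\varphi_{1+\tau r_h}\,d\tau.$$
Appending a layer mixed by a signed measure multiplies the seminorm by at most the total variation of that measure. Now apply (13), the bound $\|r_h^{i-l}P_h\|_*\le4^{i+l}N_h$, and $\sum_i|\binom ji|(8w)^i\le(1-8w)^{-|j|}\le1.1^{|j|}$. ∎

**Lemma 4** *$N_K\le2$.*

*Proof.* Taking $\nu=0$ gives $\|r_h^jP_h\|_*\le2^{K+|j|}$. Hence $N_0\le2^K$, and indices $|j|\ge K$ contribute at most 1 to $N_h$. The index $j=0$ also contributes at most 1, since $P_h$ is a mixture.

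Let $1\le|j|<K$. Under $\varphi_v$, the variable $x=dr_h/v$ has the Gamma law of shape $d$. The Laguerre polynomials $L_l=L_l^{(d-1)}$ form an orthogonal basis for this law, with squared norms $(d)_l/l!$, where $(d)_l$ is the rising factorial. Their generating function is $\sum_lL_l(x)z^l=(1-z)^{-d}e^{-xz/(1-z)}$. It gives
$$L_l\varphi_v=\frac{(-v)^l}{l!}\partial_v^l\varphi_v,\qquad x^j=\frac{\Gamma(d+j)}{\Gamma(d)}\sum_{l\ge0}\frac{(-j)_l}{(d)_l}L_l(x),$$
with convergence in $L^2$. Consequently
$$r_h^j\varphi_v=c_j\sum_{l\ge0}\binom jl\frac{v^{j+l}\partial_v^l\varphi_v}{(d)_l},\qquad c_j=\frac{\Gamma(d+j)}{d^j\Gamma(d)}\le1.1^{|j|}. \tag{14}$$

For $j>0$, the series stops before $l=K$. For $j<0$, Parseval's identity at shape $3K$ gives
$$\sum_{l\ge0}\frac{(|j|)_l^2}{(3K)_l\,l!}=\frac{\Gamma(3K)\Gamma(3K-2|j|)}{\Gamma(3K-|j|)^2}\le2^{|j|}.$$
Moreover, $(3K)_l/(d)_l\le(4K/d)^K\le4^{-K}$ for $l>K$. Since $v\ge1$, orthogonality and Cauchy–Schwarz bound the $L^1$ norm of the part $l>K$ of (14) by $c_j2^{|j|/2-K}\le2^{|j|-K}$.

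Put $v=1+\tau r_{h-1}$ in (14), integrate against $\pi$, and multiply by $P_{h-1}$. Lemma 3 and $BK/d\le1/4$ give
$$\|r_h^jP_h\|_*\le N_{h-1}1.21^{|j|}\sum_{l\ge0}\Big|\binom jl\Big|\Big(\frac{1.1}4\Big)^l+2^{|j|}\le2^{|j|}(N_{h-1}+1).$$
Thus $N_h\le\max\{1,(N_{h-1}+1)/2\}$. Iterating $K$ times from $N_0\le2^K$ proves the lemma. ∎

### D.3 Hiding one edge

A *gadget* consists of two towers, ending in scalar nodes $X$ and $Y$, and an extra edge $X\to Y$ of weight $\alpha$. It has in-degree at most $k$ and at most $k^2$ nodes.

Let $\Pi^a$ be the prior with i.i.d. $\tau$'s from $\pi$ and an independent uniform $\alpha\in\{-a,a\}$. Let $Q_a$ be the resulting density. Define $\Pi^0$ and $Q_0$ in the same way with $\alpha=0$.

Condition on the $q$-dimensional layers and the $\tau$'s. Then $X\sim\mathcal N(0,v)$ and $Y\mid X,\alpha\sim\mathcal N(\alpha X,u)$, where $u,v\in[1,1.02]$ on $E$. After averaging over the sign of $\alpha$, the characteristic function of $(X,Y)$ is
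$$e^{-v\xi_1^2/2-u\xi_2^2/2}\,e^{-a^2v\xi_2^2/2}\cosh(av\xi_1\xi_2).$$
Its density is therefore
$$\sum_{j,l\ge0}\frac{a^{2(j+l)}4^l}{j!\,(2l)!}\,v^{j+2l}\,\partial_v^l\varphi_v(x)\,\partial_u^{j+l}\varphi_u(y). \tag{15}$$

To justify the expansion, note that the Laguerre formula at shape $1/2$ gives $\|\partial_v^l\varphi_v\|_1\le l!$. The terms with $j+l=b$ thus have total $L^1$ norm at most $a^{2b}(v+4v^2)^b\le(6a^2)^b$. So (15) converges in $L^1$ and can be checked by Fourier transform.

Average (15) over the $\tau$'s together with the tower densities. The term $b=0$ gives $Q_0$. The terms $b>K$ have total seminorm at most $(12a^2)^{K+1}\le1/16$.

For a term with $1\le b\le K$, apply Lemmas 3 and 4 to both towers. Since $1/(j!(2l)!)\le(2e/b)^{b+l}$, its seminorm is at most
$$4(4a^2)^b\frac{(1.1B\sqrt{bK})^{b+l}}{j!\,(2l)!}\le4(4a^2)^b\big(6B\sqrt{K/b}\big)^{b+l}\le4(144B^2a^2K)^b\le4\cdot200^{-b}.$$
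There are $b+1$ such terms for each $b$. Summing gives $\|Q_a-Q_0\|_*<1/8$.

Hence there is a signed measure $\nu=\nu^+-\nu^-$ on parameters with $\alpha=0$ such that
$$|\nu|\le\tfrac18,\qquad\int_E\Big|Q_a-Q_0-\int p_\tau\,d\nu\Big|\le2^{-K}.$$
As in the moment-matching method [14], we turn its two parts into priors:
$$\Pi_1\propto\Pi^a+\nu^-,\qquad\Pi_0\propto\Pi^0+\nu^+.$$
Under $\Pi_0$, $\alpha=0$. Under $\Pi_1$, $|\alpha|=a$ with probability at least $8/9$. For every value of $(\tau,\alpha)$, chi-square tails give $\mathbb P(E^c)\le4(K+1)e^{-cq}$. The two laws of the data are therefore within $e^{-ck}$ in total variation.

Finally, condition all Gaussian matrices and rows to have norm at most $3\sqrt q$. This leaves the law of $\alpha$ unchanged and alters each law of the data by at most $(2K+2)e^{-q/2}$. The two laws remain within $\delta_0=e^{-c'k}\le1/2$, for a universal $c'>0$.

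Each weight block now has norm at most $0.3$, except the row of $Y$, which has norm at most $\sqrt{0.09+a^2}<1/2$. These blocks occupy disjoint rows and columns.

### D.4 Embedding in one trajectory

Give layer $h$ of the first tower depth $h$, and layer $h$ of the second depth $h+1$. Give $X$ depth $K+1$ and $Y$ depth $K+2$. Every edge raises depth by one.

A *pass* starting at $t_0$ consists of each node's value at time $t_0$ plus its depth. Distinct passes use disjoint noises and weights. We use the $n-K-2$ passes contained in $I$ and set all other weights to zero.

Place $M=\lfloor p/k^2\rfloor\ge\lfloor\sqrt p\rfloor$ disjoint gadgets in the network. Give each an independent fair bit, and draw its passes independently from $\Pi_0$ or $\Pi_1$ according to that bit. Every resulting weight sequence belongs to $\mathcal C_k$.

For large $k$, the lower bound on $n$ from D.1 gives $n-K-2\ge0.9n$. By Hoeffding's inequality, except with probability $pe^{-0.18n}\le1/4$, the edge $X\to Y$ is strong in every gadget with bit 1. On this event, an estimate satisfying (2) reveals all the bits.

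The Bayes error for one bit is at least $\frac12(1-\delta_0)^n$. This is at least $\frac12M^{-1/2}$ when $n\le(\log M)/(4\delta_0)$. The gadgets are independent, so all bits are guessed correctly with probability at most $e^{-\sqrt M/2}\le1/4$.

Thus (2) holds at all nodes with probability at most $1/2$ whenever $n\le c\,e^{c'k}\log p$. Together with D.1, this proves Theorem 3. ∎
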